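# Submodular without Spectral: Regression Is a Worst Case for the Submodularity Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $k$ out of $n$ random variables so as to maximize the $R^2$ fit to a target variable. Das and Kempe proved that Forward Regression is a $(1-e^{-\gamma})$-approximation when $R^2$ has submodularity ratio $\gamma$. This factor is optimal for general set functions given by a value oracle. A regression instance, however, has only $O(n^2)$ parameters, and an algorithm sees all of them. We ask whether this structure permits a better factor, and show that it does not.

The key step is a realization theorem: every normalized increasing function of the rank and nullity of the column sets of a matrix is a limit of $R^2$ objectives. It implies that the greedy bound is tight on regression instances for every $\gamma\in(0,1]$ and $k\ge2$. Under the randomized Almost-Exponential Time Hypothesis, we then show that no polynomial-time algorithm achieves $1-e^{-\gamma}+\epsilon$. In particular, regression without suppressor variables has the same approximation threshold as Maximum Coverage.

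## 1 Introduction

In the *Subset Selection* problem, we know the covariances among variables $X_1,\dots,X_n$ and a target $Z$. We seek $k$ of the $X_i$ that explain the largest possible fraction $R^2$ of the variance of $Z$. Das and Kempe [6] introduced the *submodularity ratio* $\gamma$ to explain why greedy selection can succeed on nearly singular covariance matrices. They proved that Forward Regression obtains a $1-e^{-\gamma}$ fraction of the optimum.

Once $\gamma$ is fixed, their proof uses nothing about regression beyond monotonicity. Yet $R^2$ objectives are very special set functions. For $n=3$, the seven values on nonempty sets are semialgebraic functions of six correlations, so these objectives and their limits form a set of dimension at most six. Coverage functions of three sets form a seven-dimensional family. Thus almost no coverage function is even a limit of $R^2$ objectives, and the usual hard instances cannot simply be transplanted.

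This suggests a question: *is regression easier than its submodularity ratio indicates?* The cleanest case is $\gamma=1$, where $R^2$ is submodular. In statistical terms, this is the absence of conditional suppressors [5, 15].

We answer the question negatively, through three results.

1. For any integer matrix and any normalized increasing function $\phi$, we construct regression instances whose objective is arbitrarily close to $\phi(\text{rank of }S,\ \text{nullity of }S)$ on all column sets $S$ (Section 3).
2. We show unconditionally that the worst-case ratio of Forward Regression on instances with submodularity ratio at least $\gamma$ is exactly $1-(1-\gamma/k)^k$ (Section 4.1).
3. We show that a polynomial-time $(1-e^{-\gamma}+\epsilon)$-approximation on these instances would decide 3SAT with $m$ clauses in randomized time $2^{O(m^{1-1/400})}$ (Section 4.2). The instances are explicit covariance matrices, and the bound on the ratio holds for *all* sets of variables.

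The requirement on all sets is the main difficulty in the third result. In our construction, a second solution of the source problem, or even a fragment of one, could create a suppressor. The reduction must therefore hide exactly one low-rank set of columns and create no other small dependency.

### 1.1 Related Work

For monotone submodular maximization, $1-1/e$ is optimal with a value oracle [20], and for explicit coverage functions unless P = NP [9]. The closest result to ours is that of Harshaw, Feldman, Ward and Karbasi [13], who proved that $1-e^{-\gamma}$ is optimal with a value oracle. Bian et al. [2] gave tight examples for the greedy algorithm. Both use set functions built for the purpose, and neither gives a lower bound for regression. Dobzinski and Vondrák [8] converted oracle lower bounds into computational ones for succinctly encoded submodular functions. We have the same aim, but our encoding must be a covariance matrix.

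Known hardness results for sparse regression include those of Natarajan [19], of Foster, Karloff and Thaler [10], and, in terms of the condition number, of Lin, Mirrokni and Woodruff [17]. None of them treats a promise on the submodularity ratio. Johnson, Stine and Foster [15] described the approximately submodular instances with two observation variables. We know of no earlier inapproximability result that matches the greedy bound for regression, even for $\gamma=1$.

Finding many points in a low-dimensional subspace is *robust subspace recovery*. Hardt and Moitra [12] proved it hard under the Small-Set Expansion Hypothesis. We need a stronger promise than theirs, since we must prescribe the rank of every small set. Other borrowed techniques are credited where they are used.

## 2 Preliminaries

We identify random variables of mean $0$ and variance $1$ with unit vectors, and covariances with inner products. Then $R^2_{Z,S}$ is the squared length of the projection of $Z$ onto the span of $\{X_i:i\in S\}$.

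**Definition 2.1 (Subset Selection).** The input consists of rational unit vectors $X_1,\dots,X_n,Z$, with the $X_i$ linearly independent, and an integer $k$. The goal is to maximize $R^2_{Z,S}$ subject to $|S|\le k$. The optimum is denoted by OPT.

The covariances can be computed from the vectors, so our lower bounds also hold when they are the input. *Forward Regression* starts from the empty set and, $k$ times, adds a variable that increases $R^2$ the most.

For a set $S$ of columns of a matrix, $\rho(S)$ is its rank and $\nu(S)=|S|-\rho(S)$ its nullity. Both are monotone in $S$. We write $x_+=\max(x,0)$, and $\tilde O$ hides polylogarithmic factors.

Our complexity assumption is the randomized form of Manurangsi's *Almost-ETH* [18]: for no $c>0$ can 3SAT with $m$ clauses be decided with bounded error in time $2^{O(m^{1-c})}$. We use it in place of the Exponential Time Hypothesis, whose recent refutation is reported in [18].

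We use two published theorems.

* **Rado's theorem** [21]. For subspaces $W_i$, $i\in S$, the largest rank of a family of vectors $u_i\in W_i$ is $\min_{T\subseteq S}\big(\dim\sum_{i\in T}W_i+|S\setminus T|\big)$.
* **Dinur's PCP theorem** [7], as stated in [18, Theorem 6]. There is a constant $\delta_0>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $\tilde O(m)$ clauses and $O(1)$ occurrences per variable. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\delta_0$ fraction of the output clauses.

### 2.1 Submodularity Ratio

**Definition 2.2.** A monotone set function $f$ *has ratio at least $\gamma$* if, for all disjoint $L$ and $S$,
$$\sum_{x\in S}\big(f(L\cup\{x\})-f(L)\big)\ \ge\ \gamma\,\big(f(L\cup S)-f(L)\big).\tag{1}$$

In the notation of [6], this says that $\gamma_{U,j}\ge\gamma$ for all $U$ and $j$. When $R^2$ has this property, the proof of Theorem 3.2 of [6] shows that Forward Regression obtains at least $(1-(1-\gamma/k)^k)\cdot\mathrm{OPT}$.

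The set function we will realize is modelled on the oracle lower bounds of [20, 13]. Fix $\gamma\in(0,1]$, integers $\kappa\ge2$ and $g\ge0$, and a number $q$ with $0<q\le1-\gamma/\kappa$. Let
$$\psi(t)=\prod_{i=0}^{t-1}\Big(1-\frac{\gamma}{\kappa-i}\Big)\ \text{ for }t<\kappa,\qquad \psi(t)=0\ \text{ for }t\ge\kappa,\qquad F(u,t)=1-q^u\psi(t).$$
For a subset $O$ of the ground set with $|O|=\kappa+g$, define
$$t(S)=(|S\cap O|-g)_+,\qquad u(S)=|S|-t(S),\qquad f_O(S)=F(u(S),t(S)).$$
Thus $f_O(O)=1$, whereas $f_O(S)=1-q^{|S|}$ whenever $|S\cap O|\le g$.

**Lemma 2.3.** *For every $\theta\ge0$, the function $\min(f_O,\theta)$ has ratio at least $\gamma$.*

*Proof.* Monotonicity is clear. We first prove (1) for $f_O$. Let $t=t(L)$ and $R=1-f_O(L)$. We may assume $t<\kappa$, since otherwise all gains vanish.

Suppose that adding $S$ raises $t$ by $a$ and $u$ by $c$, so that $a+c=|S|$. Telescoping gives $\psi(t+a)/\psi(t)\ge1-a/(\kappa-t)$. Hence
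$$f_O(L\cup S)-f_O(L)\le R\Big(\frac a{\kappa-t}+c(1-q)\Big).$$
A single element gains at least $R\gamma/(\kappa-t)$ if it raises $t$, and gains $R(1-q)$ if it raises $u$. If $|L\cap O|\ge g$, exactly $a$ elements of $S$ are of the first kind, and (1) follows. Otherwise $t=0$ and all elements are of the second kind, so (1) follows from $1-q\ge\gamma/\kappa$.

Now truncate at $\theta$. If $f_O(L\cup\{x\})\ge\theta$ for some $x\in S$, then $x$ alone has the same truncated gain as $S$. Otherwise the left side of (1) is unchanged, and the right side does not increase. ∎

## 3 Realization by Regression

This section shows that $R^2$ can follow any increasing function of rank and nullity.

**Theorem 3.1.** *Let $A$ be an integer matrix with $n$ columns. Let $\phi:\{0,\dots,n\}^2\to\mathbb Q\cap[0,1)$ be strictly increasing in each argument, with $\phi(0,0)=0$. For every rational $\delta>0$ there is an instance with*
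$$\big|R^2_{Z,S}-\phi(\rho(S),\nu(S))\big|\le\delta\qquad\text{for all }S.$$
*A randomized algorithm finds one with probability at least $1/2$, in time polynomial in the encoding length of $A$, $\phi$ and $\delta$.*

The proof rests on two lemmas. Write $I(i,j)=\{1,\dots,i\}\cup\{n+1,\dots,n+j\}$. The first lemma positions two chains of subspaces so that their sums have prescribed $R^2$ values. It is related to the fact that the partial correlations along a vine can be chosen freely [14].

**Lemma 3.2.** *Let $\mu$ be the smallest increment of $\phi$ between adjacent grid points. There are a vector $z\in\mathbb R^{2n}$ and a $2n\times2n$ matrix $B$, with unit columns and $\det B\ge\mu^{n^2}$, such that the projection of $z$ onto the span of the columns $I(i,j)$ has squared length $\phi(i,j)$ for all $i,j$. Both can be computed to polynomially many bits in polynomial time.*

*Proof.* We maintain a monotone lattice path from $(0,0)$ to $(n,n)$ whose edges are labelled by an orthonormal basis. The inner product of each label with $z$ will be the square root of the increment of $\phi$ on its edge. Start with the path through $(n,0)$, labelled by the standard basis $e_1,\dots,e_{2n}$. This defines $z$. For a point $(i,j)$ on the path, let $W_{i,j}$ be the span of the labels preceding it. The projection of $z$ onto $W_{i,j}$ has squared length $\phi(i,j)$.

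Suppose the path runs through $(i-1,j-1),(i,j-1),(i,j)$, with labels $u,v$ and increments $a,b$. Reroute it through $(i-1,j)$. The new increments $c,d$ satisfy $c+d=a+b$. Give the new edges the labels
$$u'=\alpha u+\beta v,\quad v'=\beta u-\alpha v,\qquad\text{where }\ \alpha=\frac{\sqrt{ac}-\sqrt{bd}}{a+b},\quad \beta=\frac{\sqrt{bc}+\sqrt{ad}}{a+b}.$$
Direct calculation gives $\alpha^2+\beta^2=1$, $\langle z,u'\rangle=\sqrt c$ and $\langle z,v'\rangle=\sqrt d$. So the invariant is preserved, and the subspaces at the other points of the path do not change. Since $\beta\ge\mu>0$, we also have $W_{i,j}=W_{i,j-1}+W_{i-1,j}$.

After $n^2$ such steps the path passes through $(0,n)$, and every $W_{i,j}$ is defined. By induction, $W_{i,j}=W_{i,0}+W_{0,j}$. Let the columns of $B$ be the labels from $(0,0)$ to $(n,0)$, followed by the labels from $(0,0)$ to $(0,n)$. Then the columns $I(i,j)$ span $W_{i,j}$.

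The matrix $B$ is upper triangular, because $W_{0,j}\subseteq W_{n,j}=\mathrm{span}(e_1,\dots,e_{n+j})$. In the step above $u\in W_{n,j-1}$, so coordinate $n+j$ of $u'$ is $\beta$ times that of $v$. Hence $B_{n+j,n+j}\ge\mu^n$, which gives the determinant bound. Finally, the construction consists of $n^2$ explicit orthogonal transformations, so polynomial working precision suffices. ∎

The second lemma lets a set $S$ select the columns $I_S:=I(\rho(S),\nu(S))$.

**Lemma 3.3.** *Let $Y=\binom{GA}{U}$, where $G$ and $U$ each have $n$ rows, with independent entries uniform in $\{1,\dots,4^n\}$. With probability at least $1/2$, the following holds for every $S$. Among the row sets $I$ with $|I|=|S|$ and $\det Y_{I,S}\ne0$, the set $I_S$ is present and is the unique minimizer of $\sum_{i\in I}i$.*

*Proof.* The minor $\det Y_{I_S,S}$ is a polynomial of degree at most $n$ in the random entries. It is not identically zero: the first $\rho(S)$ rows of $G$ can produce a basis of the row space of $A_S$, and the first $\nu(S)$ rows of $U$ can complete it to a basis of $\mathbb R^S$. By the Schwartz–Zippel lemma, all these minors are nonzero with probability at least $1-n2^n/4^n\ge1/2$.

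Any $I$ with a nonzero minor contains at most $\rho(S)$ of the first $n$ rows. So for each $l$, its $l$-th smallest element is at least that of $I_S$. ∎

We combine the lemmas by scaling the rows of $Y$ with increasing powers of a small number. This is the standard degeneration of a subspace to a coordinate subspace (see [11]).

*Proof of Theorem 3.1.* Let $D=\mathrm{diag}(\tau,\tau^2,\dots,\tau^{2n})$ for a rational $\tau\in(0,1)$. Let $\tilde B$ be a rational approximation of $B$, and set $X=\tilde BDY$.

Fix $S$. The columns of $DY_S\,\big((DY)_{I_S,S}\big)^{-1}$ form a basis of the column space of $DY_S$. The rows $I_S$ of this matrix form the identity. By Cramer's rule, each other entry is, up to sign, another minor of $DY_S$ divided by the minor on $I_S$. By Lemma 3.3 and the integrality of $Y$, it is at most $\tau$ times the largest minor of $Y$ in absolute value.

Consequently, the column space of $X_S$ has a basis matrix within $\zeta$ of $B_{I_S}$ in operator norm. Any $\zeta=2^{-\mathrm{poly}}$ can be achieved for all $S$ at once, with $\tau$ and $\tilde B$ of polynomial length.

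A perturbation of norm $\zeta<\sigma_{\min}$ changes the projection onto the column space of a matrix by at most $\zeta/\sigma_{\min}$. Here $\sigma_{\min}(B_{I_S})\ge\sigma_{\min}(B)\ge\mu^{n^2}(2n)^{-n}$. So we can make the squared projection of $z$ onto the span of $X_S$ lie within $\delta/2$ of $\phi(\rho(S),\nu(S))$ for all $S$. Taking $S$ to be the set of all columns shows that $X$ has full column rank.

Append a zero row to $X$, and append the coordinate $\sqrt{1-\phi(n,n)}$ to $z$, making it a unit vector. Finally, replace $z$ and the normalized columns of $X$ by nearby rational unit vectors, using stereographic projection. Since $X$ is rational of polynomial length, its normalized columns have $\sigma_{\min}\ge2^{-\mathrm{poly}}$. Polynomial precision therefore keeps them independent and adds an error of at most $\delta/2$. ∎

## 4 Subset Selection Bounds

Both of our lower bounds come from matrices of the following kind.

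**Definition 4.1 (Planted Flat).** A set $O$ of columns is a *planted flat of rank $g$, up to size $K$*, if $\nu(S)=(|S\cap O|-g)_+$ for all $S$ with $|S|\le K$.

**Lemma 4.2.** *Let $\gamma,\kappa,g,q$ be rational parameters as in Section 2.1, let $K\ge\kappa$ be an integer, and let $\eta\in(0,1)$ be rational. Suppose that $A$ has a planted flat $O$ of rank $g$, up to size $K$, with $|O|=\kappa+g$. Then there is an instance with ratio at least $\gamma$ such that*
$$|R^2_{Z,S}-f_O(S)|\le2\eta+q^{K-\kappa}\qquad\text{for all }S.$$
*It can be found with probability at least $1/2$ without knowing $O$, in time polynomial in $K$ and the input length.*

*Proof.* Let $\theta=1-q^{K-\kappa}$. For $|S|\le K$ we have $F(\rho(S),\nu(S))=f_O(S)$. For $|S|=K$ this common value is at least $\theta$. By monotonicity, the two functions agree on *all* sets after truncation at $\theta$.

Apply Theorem 3.1 with
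$$\phi(u,t)=(1-\eta)\min(F(u,t),\theta)+\eta\,(1-2^{-u-t}),\qquad\delta=\frac{\eta2^{-n}}{2n+2}.$$
The error bound follows at once. By Lemma 2.3, the first term of $\phi(\rho(\cdot),\nu(\cdot))$ satisfies (1). For $|S|\ge2$, the second term satisfies (1) with slack at least
$$\eta2^{-|L|}\big(|S|/2-1+2^{-|S|}\big)\ \ge\ \eta2^{-|L|-2}\ \ge\ \eta2^{-n}.$$
This slack absorbs the at most $2n+2$ errors of size $\delta$. For $|S|\le1$, inequality (1) holds because $R^2$ is monotone. ∎

In the rest of this section we take $\gamma$ to be rational. This loses nothing, since we can increase $\gamma$ slightly and halve $\epsilon$.

### 4.1 Forward Regression

**Theorem 4.3.** *For all $\gamma\in(0,1]$, $k\ge2$ and $\epsilon>0$, there is an instance with $2k$ variables and ratio at least $\gamma$ on which Forward Regression, under any tie-breaking rule, obtains at most*
$$\big(1-(1-\gamma/k)^k+\epsilon\big)\cdot\mathrm{OPT}.$$

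*Proof.* Let $A$ consist of a $k\times k$ identity matrix and a set $O$ of $k$ zero columns. Then $O$ is a planted flat of rank $0$, up to any size. Take $\kappa=k$, and take $q$ slightly below $1-\gamma/k$.

After $i<k$ nonzero columns have been chosen, another one raises $f_O$ by $q^i(1-q)$. A column of $O$ raises it by the strictly smaller amount $q^i\gamma/k$. For small $\eta$ and large $K$, the instance of Lemma 4.2 preserves these strict preferences. Forward Regression then obtains a value arbitrarily close to $1-q^k$, while $O$ has value arbitrarily close to $1$. ∎

### 4.2 Polynomial-Time Algorithms

In Theorem 4.3 the flat is in plain sight. Hiding it gives our main result.

**Theorem 4.4.** *Fix $\gamma\in(0,1]$ and $\epsilon>0$. Suppose that a randomized polynomial-time algorithm obtains $(1-e^{-\gamma}+\epsilon)\cdot\mathrm{OPT}$, with probability at least $1/2$, on every instance with ratio at least $\gamma$. Then 3SAT with $m$ clauses can be decided in randomized time $2^{O(m^{1-1/400})}$, so randomized Almost-ETH is false.*

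The reduction passes through a graph problem.

**Definition 4.5 (Isolated Clique).** A clique $Q$ of size $s$ in a graph is *isolated* if:

* (a) every vertex outside $Q$ has fewer than $0.6s$ neighbors in $Q$;
* (b) every vertex set $W$ disjoint from $Q$, with $0.1s\le|W|\le s^2$, contains a vertex with fewer than $0.9|W|$ neighbors in $W$.

By padding, assume that $m=\beta^{400}$ for a large integer $\beta$. We fix the parameters
$$E=m/\beta,\quad b=\beta^7,\quad s=b^{12},\quad r=b^7,\quad w=b^6,$$
$$k=\binom sr,\quad \Delta=\Big\lceil\frac k{bs}\Big\rceil,\quad g=\Delta(s-w),\quad K=bk.$$
Note that $s^4=o(E)$ and $g=o(k)$. The reduction makes several random guesses. We can afford any success probability $2^{-O(E)}$, since we may repeat it $2^{O(E)}$ times.

The first lemma supplies the graph, and is proved in Appendix A.

**Lemma 4.6.** *In randomized time $2^{O(E)}$, a 3CNF formula with $m$ clauses can be mapped to a graph with $N\le2^{O(E/b^7)}$ vertices. If the formula is satisfiable, then with probability $2^{-O(E)}$ the graph has an isolated clique $Q$ of size $s$, and any $0.6s$ or more vertices of $Q$ yield a certificate of satisfiability that can be checked in polynomial time.*

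The columns of our matrix will be the $r$-cliques of the graph. The flat $O$ will consist of the $k$ subsets of $Q$ of size $r$. We first show that other $r$-cliques are locally rare, using the fingerprint method of Kleitman and Winston [16].

**Lemma 4.7.** *If $Q$ is isolated, then every set $U$ of at most $s^2$ vertices contains at most $\Delta$ cliques of size $r$ that are not contained in $Q$.*

*Proof.* Let $e$ be such a clique. Start with $W=U\setminus Q$ and $P=\emptyset$. While $|W|\ge0.1s$, take the first vertex $x\in W$ with fewer than $0.9|W|$ neighbors in $W$. If $x\notin e$, delete it from $W$. If $x\in e$, add it to $P$ and replace $W$ by the neighborhood of $x$ in $W$.

At the end, $|P|=O(\log s)$, the set $W$ is determined by $P$, and $e\setminus Q\subseteq P\cup W$. Moreover, $e\cap Q$ lies in the neighborhood of any one vertex of $e\setminus Q$. By (a), the clique $e$ therefore lies in one of $s^{O(\log s)}$ sets of size at most $0.8s$. The number of cliques is at most $s^{O(\log s)}\,0.8^r\,k\le\Delta$. ∎

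The next lemma builds the flat. If the vertices of $Q$ had independent vectors, a large subset of $O$ could avoid one vertex and fail to span $O$. We prevent this by guessing $w$ vectors in the span of $Q$ and factoring them out. The vertex vectors have few coordinates, so this guess is much cheaper than guessing $Q$.

**Lemma 4.8.** *Given an $N$-vertex graph with an isolated clique $Q$ of size $s$, one can construct in randomized time $N^{O(r)}$ an integer matrix whose columns are indexed by the $r$-cliques. With probability $N^{-O(r)}2^{-O(b^{21})}$, the set $O$ is a planted flat of rank $g$, up to size $K$.*

*Proof.* **Vertex vectors.** Let $\ell=2b^{14}$ and $p=2\ell+2\lceil\log_2N\rceil$. Give each vertex $x$ an independent uniform vector $v_x\in\{0,1\}^p$. A subspace of dimension $j$ contains at most $2^j$ Boolean vectors. So, with probability $1-o(1)$:

* (i) the vectors of $Q$ are linearly independent, and their span contains no other $v_x$;
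* (ii) every subspace of dimension at most $\ell$ contains $v_x$ for fewer than $2\ell$ vertices $x$.

Indeed, (i) fails with probability at most $N2^{s-p}$. If (ii) fails, then the vectors of some $\ell$ vertices lie in the span of the vectors of $\ell$ others. This has probability at most $N^{2\ell}2^{(\ell-p)\ell}\le2^{-\ell^2}$.

**The guess.** Write $Q=\{x_1,\dots,x_s\}$. Let $P$ be a prime in $(s,2s]$, and let $h_{li}=i^{l-1}\bmod P$ for $1\le l\le w$. Every $w\times w$ minor of $(h_{li})$ is nonzero modulo $P$, and hence nonzero. The $w$ vectors $y_l=\sum_ih_{li}v_{x_i}$ have integer entries in $[0,2s^2)$. Guess them uniformly. The guess is correct with probability $(2s^2)^{-pw}\ge N^{-O(r)}2^{-O(b^{21})}$, and we assume that it is.

Compute an integer matrix $\Pi$ with kernel $\mathrm{span}(y_1,\dots,y_w)$, and let $\bar v_x=\Pi v_x$. By (i) and the property of the minors, the vectors $\bar v_x$ with $x\in Q$ span a space of dimension $s-w$, and any $s-w$ of them form a basis of it. No other $\bar v_x$ lies in this space.

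**The columns.** Let $n\le N^r$ be the number of $r$-cliques. The column of a clique $e$ is a stack of $\Delta$ random combinations of $\{\bar v_x:x\in e\}$, with independent coefficients uniform in $\{1,\dots,4^n\}$.

For a set $T$ of cliques, let $d(T)$ be the dimension spanned by the $\bar v_x$ of the vertices that $T$ covers. Let $\mathrm{ex}(T)=|T|-\Delta\,d(T)$. By the Schwartz–Zippel lemma, with probability at least $1/2$ every column set has the largest rank that any choice of coefficients can give it. Rado's theorem then gives
$$\nu(S)=\max_{T\subseteq S}\mathrm{ex}(T)\qquad\text{for all }S.$$

**The nullities.** We have $\mathrm{ex}(\emptyset)=0$ and $\mathrm{ex}(S\cap O)\ge|S\cap O|-g$. Hence $\nu(S)\ge(|S\cap O|-g)_+$.

For the converse, let $|S|\le K$, and let $T\subseteq S$ have $\mathrm{ex}(T)>0$. Then $d(T)<K/\Delta\le b^{14}$, so the original vectors $v_x$ of the covered vertices span dimension at most $d(T)+w\le\ell$. By (ii), $T$ covers fewer than $2\ell\le s^2$ vertices. Lemma 4.7 gives $|T\setminus O|\le\Delta$. If $T\not\subseteq O$, then $T$ covers a vertex outside $Q$, so $d(T)\ge d(T\cap O)+1$. In either case,
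$$\mathrm{ex}(T\cap O)\ge\mathrm{ex}(T)>0.$$
In particular $d(T\cap O)\ge1$, and therefore $|T\cap O|>\Delta$. On the other hand,
$$\binom{s-w}r\le e^{-wr/s}\,k=e^{-b}k\le\Delta.\tag{2}$$
So $T\cap O$ covers at least $s-w$ vertices, and $d(T\cap O)=s-w$. It follows that $\mathrm{ex}(T)\le|S\cap O|-g$. ∎

*Proof of Theorem 4.4.* Given a formula, apply Lemma 4.6 and then Lemma 4.8. Next apply Lemma 4.2 with $\kappa=k-g$, $q=1-\gamma/\kappa$ and $\eta=1/b$. Run the assumed algorithm with budget $k$, obtaining a set $S$ of cliques. Choose $s-w$ of the vertices covered by $S$ uniformly at random, and accept if they yield a certificate. We cut off this trial after time $2^{O(E)}$, which suffices whenever all steps succeed. An unsatisfiable formula is never accepted.

Suppose the formula is satisfiable. With probability $2^{-O(E)}$, all three constructions succeed. The instance then has ratio at least $\gamma$, and $\mathrm{OPT}\ge R^2_{Z,O}\ge1-o(1)$. Every set of size at most $k$ with at most $g$ elements in $O$ has value at most
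$$1-(1-\gamma/\kappa)^k+o(1)=1-e^{-\gamma}+o(1).$$
So, with probability at least $1/2$, the output satisfies $|S\cap O|>g\ge\Delta$. By (2), it then covers at least $s-w\ge0.6s$ vertices of $Q$. It covers at most $rk$ vertices in total, so the random choice lies in $Q$ with probability at least $(rk)^{-s}\ge2^{-b^{21}}$.

One trial thus accepts with probability $2^{-O(E)}$. Repeating it $2^{O(E)}$ times proves the theorem, since $E=m^{1-1/400}$. ∎

**Remark 4.9.** The same reduction gives average-case evidence. Let $b=\lceil(\log N)^{1/11}\rceil$. By Chernoff and union bounds, a clique of size $s=b^{12}$ planted in $G(N,1/2)$ is isolated with high probability. Lemmas 4.7 and 4.8 only require $b$ to be large. An algorithm as in Theorem 4.4 would therefore find a clique of size $(1-o(1))s$ in this model in time $\exp(O(\log^{21/11}N))$. The standard enumeration algorithm takes time $\exp(\Theta(\log^2N))$.

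## 5 Discussion and Concluding Remarks

Although $R^2$ objectives form a very thin family of set functions, that family contains worst cases for every value of the submodularity ratio. As a function of $\gamma$ alone, the analysis of Forward Regression in [6] cannot be improved. Under randomized Almost-ETH, no polynomial-time algorithm improves on the constant $1-e^{-\gamma}$ either.

Our results have two limitations. First, the covariance matrices are nonsingular but have exponentially small eigenvalues, so they say nothing about the best guarantee in terms of sparse eigenvalues. Second, the reduction takes subexponential time, because it must remove every competing solution. We do not know whether Theorem 4.4 can be strengthened to NP-hardness.

## References

[1] B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. FOCS, 2017.

[2] A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. ICML, 2017.

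[3] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *JCSS*, 2008.

[4] P. Chalermsook et al. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. FOCS, 2017.

[5] A. Das, D. Kempe. Algorithms for subset selection in linear regression. STOC, 2008.

[6] A. Das, D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. arXiv:1102.3975, 2011.

[7] I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.

[8] S. Dobzinski, J. Vondrák. From query complexity to computational complexity. STOC, 2012.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.

[10] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT, 2015.

[11] I. Gelfand, M. Goresky, R. MacPherson, V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.*, 1987.

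[12] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.

[13] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. ICML, 2019.

[14] H. Joe. Generating random correlation matrices based on partial correlations. *J. Multivariate Anal.*, 2006.

[15] K. Johnson, R. Stine, D. Foster. Submodularity in statistics: comparing the success of model selection methods. arXiv:1510.06301.

[16] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

[17] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[18] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph. arXiv:1611.05991, revision of October 2026.

[19] B. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

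[20] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

[21] R. Rado. A theorem on independence relations. *Quart. J. Math.*, 1942.

## A Producing an Isolated Clique

We prove Lemma 4.6. In addition to the parameters of Section 4.2, let $\sigma=m/\beta^3$ and $M=b\sigma=m\beta^4$.

Apply Dinur's theorem to the input formula, obtaining $\Phi$. By taking disjoint copies, we may assume that $\Phi$ has at least $m$ clauses and has $M_0$ variables, where $m\le M_0=\tilde O(m)$. Our certificate of satisfiability is an assignment that violates fewer than $\delta_0m$ clauses of $\Phi$.

The first step leaves few nearly optimal assignments, a property akin to Applebaum's smoothness [1]. It uses sparse random parities, as in [3].

**Lemma A.1.** *If $\Phi$ is satisfiable, a randomized polynomial-time procedure outputs, with probability $2^{-O(E)}$, a Boolean constraint system $\Psi\supseteq\Phi$ with the following properties.*

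1. *It has between $m$ and $M$ variables, and at most $M$ constraints. Each constraint is satisfiable by itself and has at most three variables. Each variable occurs in at most $b$ constraints.*
2. *Let $\mathrm{viol}(x)$ count the constraints violated by $x$, and let $a$ minimize it. Then $\mathrm{viol}(a)\le E$, and at most $2^{4E}$ assignments have $\mathrm{viol}(x)\le\mathrm{viol}(a)+\sigma$.*

*Proof.* Let $\mathcal S_j$ be the set of assignments violating at most $j\sigma$ clauses of $\Phi$. Since $1\le|\mathcal S_j|\le2^{M_0}$ for all $j\ge0$, some $j\le M_0/E$ has $|\mathcal S_{j+1}|\le2^E|\mathcal S_j|$. For this $j$ we have $(j+1)\sigma=\tilde O(E/\beta)$. Guess $h=\lfloor\log_2|\mathcal S_j|\rfloor$.

Choose $H\in\mathbb F_2^{h\times M_0}$ with independent entries, each equal to $1$ with probability $1/\sigma$. Two assignments at distance at least $\beta\sigma$ collide under $H$ with probability at most $2^{-h}(1+e^{-2\beta})^h\le2^{1-h}$. A ball of radius $\beta\sigma=E/\beta$ contains $2^{o(E)}$ assignments. So, with probability $1-o(1)$, at most $2^E|\mathcal S_j|$ ordered pairs in $\mathcal S_j$ collide. By Cauchy–Schwarz, $|H\mathcal S_j|\ge2^{h-E}$ in that case. With probability $1-o(1)$, every row and column of $H$ also has $\tilde O(\beta^3)$ ones. Fix an $H$ with both properties.

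Choose $y\in\mathbb F_2^h$ uniformly. Encode each equation $x_{i_1}+\dots+x_{i_c}=y_l$ of the system $Hx=y$ by new variables $u_0,\dots,u_c$ and the constraints
$$u_0=0,\qquad u_t=u_{t-1}+x_{i_t}\ \ (1\le t\le c),\qquad u_c=y_l.$$
Adding these to $\Phi$ gives $\Psi$, which satisfies property 1.

With probability at least $2^{-E}$ we have $y\in H\mathcal S_j$, and then $\mathrm{viol}(a)\le j\sigma\le E$. The original variables and the set of violated new constraints together determine the new variables and $y$. Hence the expected number of assignments with $\mathrm{viol}\le(j+1)\sigma$ is at most
$$|\mathcal S_{j+1}|\,(M+1)^{(j+1)\sigma}\,2^{-h}\le2^{2E}.$$
By Markov's inequality, property 2 holds with probability at least $2^{-E}-2^{-2E}$. ∎

The graph is a sampled consistency graph on partial assignments, following [18, 4]. We sample at such a low rate that even the intended clique appears only with probability $2^{-\Theta(E)}$. Conditioned on its appearance, competing dense subgraphs remain unlikely.

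*Proof of Lemma 4.6.* Assume that Lemma A.1 succeeds, and fix $a$. Let $\lambda=b^{-8}$ and $\lambda'=b^{-10}$. A *report* has one entry for each variable and one for each constraint of $\Psi$.

* A variable entry is blank, with weight $1-\lambda$, or is one of the two values, each with weight $\lambda$.
* A constraint entry is blank, with weight $1-\lambda'$, or is one of the constraint's satisfying assignments, each with weight $\lambda'$.

The weight of a report, or of a tuple of reports, is the product of the weights of all entries. The total weight $\Omega$ of all reports satisfies $(1+\lambda)^m\le\Omega\le e^{2\lambda M}$. Two reports are *compatible* unless an entry of one and an entry of the other give some variable different values.

The reports that agree with an assignment $x$ have total weight $\mu(x)=(1-\lambda')^{\mathrm{viol}(x)}$. More generally, let $B$ be a set of variables. The choices of constraint entries that agree with $x$ outside $B$ have total weight at most
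$$\mu(x)\Big(\frac{1+7\lambda'}{1-\lambda'}\Big)^{b|B|}\le\mu(x)\,e^{0.1\lambda|B|},\tag{3}$$
because at most $b|B|$ constraints meet $B$.

**The graph.** Guess $\mathrm{viol}(a)\in\{0,\dots,E\}$. Let $\pi=2^{-60E/s}$ and $N=\lceil\pi\Omega/\mu(a)\rceil$. The bounds on $\Omega$ give $N\ge s$, $\pi\le N\mu(a)/\Omega\le2\pi$, and $\log N=O(\lambda M)=O(E/b^7)$.

Sample $N$ independent reports with probabilities proportional to their weights. This can be done entry by entry. The samples are the vertices, and compatible pairs are the edges. The samples that agree with $a$ form a clique $Q$, and
$$\Pr[|Q|=s]\ \ge\ (\pi/s)^s(1-2\pi)\ =\ 2^{-O(E)}.$$

Condition on the set of indices of $Q$, with $|Q|=s$. The samples remain independent. A sample outside $Q$ equals a given report with probability at most $2/\Omega$ times its weight. So a family of $t$-tuples of reports with total weight $\omega$ is realized, in expectation, by at most
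$$\big(4\pi/\mu(a)\big)^t\,\omega\tag{4}$$
tuples of distinct vertices outside $Q$.

**The certificate.** For $J\subseteq Q$ with $|J|\ge0.6s$, let $B_J$ be the set of variables whose variable entry is blank in every report of $J$. In a report of $Q$, the variable entries are filled independently with probability $\lambda$. Hence all these sets satisfy $|B_J|<4/\lambda$, except with probability at most
$$2^sM^{4/\lambda}e^{-2.4s}=o(1).$$
The entries of $J$ then determine $a$ outside $B_J$. Any completion violates at most $E+4b/\lambda=o(m)$ clauses of $\Phi$, so it is a certificate.

**Property (a).** Fix reports for $Q$ such that all $|B_J|<4/\lambda$. A report compatible with all of $J$ agrees with $a$ outside $B_J$. By (3), such reports have total weight at most
$$(1+\lambda)^{|B_J|}\mu(a)\,e^{0.1\lambda|B_J|}\le e^5\mu(a).$$
By (4) and a union bound over $J$, property (a) fails with probability at most $2^s\cdot4e^5\pi=o(1)$.

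**Property (b).** Fix $t\in[0.1s,s^2]$ and a graph $\Gamma$ on $\{1,\dots,t\}$ with minimum degree at least $0.9t$. We bound the total weight $\omega$ of the $t$-tuples of reports that are compatible along all edges of $\Gamma$.

For such a tuple, let $I_i$ be the set of positions whose entry for variable $i$ is filled. Call a set $I\subseteq\{1,\dots,t\}$ *bad* if some two vertices of $\Gamma$, possibly equal, have no common neighbor in $I$. Let $B=\{i:I_i\text{ is bad}\}$. For $i\notin B$, all values given to $i$ anywhere in the tuple coincide, since any two of them must match the value given by a common neighbor. So the whole tuple agrees with some assignment $x$ outside $B$.

We sum over $x$ and over the sets $I_i$. Each $i\in B$ allows at most $2^{|I_i|}$ choices of values in its variable entries, and (3) bounds the constraint entries. The sum factors over the variables, giving
$$\omega\le\sum_x\mu(x)^t\Big(1+e^{0.1\lambda t}\,\mathbb E\big[2^{|I|}\mathbf 1_{I\text{ bad}}\big]\Big)^M,$$
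where $I$ contains each position independently with probability $\lambda$. Any two vertices of $\Gamma$ have at least $0.8t$ common neighbors. The expectation is therefore at most
$$t^2(1-\lambda)^{0.8t}(1+\lambda)^{0.2t}\le t^2e^{-0.6\lambda t}.$$
Since $\lambda t\ge0.1b^4$ and $M,t\le b^{O(1)}$, we obtain $\omega\le2\sum_x\mu(x)^t$.

Property 2 of Lemma A.1, together with $\lambda'\sigma t\ge0.1bM$, gives
$$\sum_x\big(\mu(x)/\mu(a)\big)^t\le2^{4E}+2^Me^{-\lambda'\sigma t}\le2^{4E+1}.$$
Also $\pi^t\le2^{-6E}$. By (4), the expected number of copies of $\Gamma$ outside $Q$ is at most $4^{s^2}2^{-2E+2}$. There are at most $s^22^{s^4}=2^{o(E)}$ choices of $t$ and $\Gamma$. So with probability $1-o(1)$ none of them occurs, which is property (b). ∎
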